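# On the Size of Intermediate Sets in the Computation of Hilbert Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we compare the intermediate sets of the project-and-lift algorithm with the Hilbert basis it returns. Let this basis have $N$ elements. For a lattice of finite index $D$, all intermediate sets, and even the Graver basis, have at most $(N+1)^{O(\log D\,\log\log(N+D))}$ elements. An exponent of order $\log D/\log\log D$ can be necessary for every order of the variables. For three equations, every order can be exponentially bad. We then give a completion procedure that stays inside the cone. For a fixed number of equations in $n$ variables with coefficients bounded by $\Delta$, it runs in time $(n+\Delta+N)^{O(\log\Delta)}$.

## 1 Introduction

Minimal non-negative solutions of linear equations and congruences are needed in integer programming, invariant theory and automated deduction. The algorithms that find them usually generate many vectors that never appear in the answer. We ask how many there can be.

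**Definition 1.1** *Let $\Lambda\subseteq\mathbb Z^n$ be a lattice of rank $s\ge1$. Its Hilbert basis $H(\Lambda)$ is the set of irreducible elements of the monoid $\Lambda\cap\mathbb Z^n_+$, that is, its componentwise minimal non-zero elements. The Graver basis $\mathcal G(\Lambda)$ is the union of the corresponding sets over all orthants. We put $N=|H(\Lambda)|$ and write $D$ for the largest absolute value of an $s\times s$ minor of a basis of $\Lambda$.*

For $s=n$ the number $D$ is the index of $\Lambda$ in $\mathbb Z^n$. All logarithms have base 2.

Let $K_j$ be the projection of $\Lambda$ onto the first $j$ coordinates. Let $H_j^+$ and $H_j^-$ be the sets of irreducible elements of $K_j^\pm=K_j\cap(\mathbb R_+^{j-1}\times\mathbb R_\pm)$. Hemmecke's project-and-lift algorithm [10] reaches $H(\Lambda)=H_n^+$ by computing $H_{j}^+\cup H_{j}^-$ from $H_{j-1}^+$ for $j=2,\dots,n$. In its improved form it stores only these sets and tests sums of pairs for reducibility, so their sizes govern its cost.

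The order of the variables strongly affects these sizes [10], and Bruns and Ichim [3] name large intermediate Hilbert bases as the main obstacle for a related algorithm of Pottier [12]. For extreme rays, Bremner [2] proved a superpolynomial blow-up for every order. In fixed dimension, Hilbert bases have short generating functions [1]. For a fixed number of equations, membership in the Hilbert basis can be tested in pseudo-polynomial time [6]. We know of no earlier algorithm, including those in [4, 10, 12], that has been shown to list the basis in this case in time quasi-polynomial in the unary input and the output.

**Problem 1.2** *How large can the sets $H_j^\pm$ be in terms of $n$, $D$ and $N$, for the worst and for the best order of the variables? When they are large, can $H(\Lambda)$ be computed without them?*

Some dependence on $D$ is needed: the lattice $\{(x,y):x\equiv y \bmod D\}$ with $D\geq2$ has $N=3$ and $|H_2^-|=D+1$.

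In Sections 2 and 3 we show that, for lattices of finite index, one orthant controls all the others:
$$|H_j^+\cup H_j^-|\le|\mathcal G(\Lambda)|\le (N+1)^{O(\log D\,\log\log(N+D))}.$$
In Section 4 we show that this exponent is correct up to doubly logarithmic factors, even for the best order. We also construct three equations for which $N$ and $D$ are polynomial in $n$, while every order produces $2^{\Omega(n)}$ vectors. In Section 5 we give an algorithm that avoids the intermediate sets. Section 6 contains applications to systems with few equations, to degree bounds and to invariant theory.

We use the pigeonhole principle on partial sums in the manner of Gomory [9] and of Eisenbrand and Shmonin [8].

## 2 Counting Free Vectors

In this section and the next, $\Lambda$ has finite index $D\ge2$. Since $D\mathbb Z^n\subseteq\Lambda$, the set $H(\Lambda)$ contains a multiple of each unit vector. In particular $n\le N$. We write $u^{(i)}$ for the components of $u$. Inequalities and rounding are understood componentwise.

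**Definition 2.1** *A vector $u\in\mathbb Z^n_+$ is free if no non-zero $v\in\Lambda$ satisfies $0\le v\le u$. For a positive integer $L$ let $\mathcal F_L=\{u\in\mathbb Z_+^n: Lu\text{ is free}\}$, and let $\mathcal F=\mathcal F_1$. A short sum is a sum of at most $\log D$ elements of $H(\Lambda)$, where repetitions and the empty sum are allowed.*

There are at most $(N+1)^{\log D}$ short sums. The following lemma reduces our problem to counting free vectors.

**Lemma 2.2** *For every $j$ and every order of the variables,*
$$|H_j^+\cup H_j^-|\le|\mathcal G(\Lambda)|\le|\mathcal F|^2+2N.$$

**Proof.** Lift $h\in H_j^\pm$ to a vector of $\Lambda$, and write the lift as a sum of Graver elements from an orthant containing it. The projections of the summands lie in $K_j^\pm$ and add up to $h$, so one of them equals $h$. This gives the first inequality.

Let $g=g^+-g^-$ be the decomposition of $g\in\mathcal G(\Lambda)$ into positive and negative parts. If one part is zero, then $g\in\pm H(\Lambda)$. Otherwise both parts are free, since a non-zero lattice vector between $0$ and $g^+$, or between $-g^-$ and $0$, could be split off from $g$. □

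The key fact is that doubling a free vector makes room for only a few lattice vectors.

**Lemma 2.3** *Let $u$ be free, and let $v_1,\dots,v_R\in\Lambda\cap\mathbb Z_+^n$ be non-zero with $v_1+\dots+v_R\le 2u$. Then $R\le\log D$.*

**Proof.** For $I\subseteq\{1,\dots,R\}$ put $v_I=\sum_{i\in I}v_i$. Suppose that $2^R>D$. Then there are $I\ne J$ such that $\lfloor v_I/2\rfloor$ and $\lfloor v_J/2\rfloor$ are congruent modulo $\Lambda$. Hence
$$z:=\lfloor v_I/2\rfloor-\lfloor v_J/2\rfloor+v_{J\setminus I}\in\Lambda .$$
Without the rounding, this expression would equal $v/2$, where $v:=v_{I\triangle J}$. Each rounding lowers a component by $0$ or $1/2$, and the two enter with opposite signs. Thus $\|z-v/2\|_\infty\le1/2$.

As $0\le v/2\le u$ and $z$ is integral, we get $0\le z\le u$. Since $u$ is free, $z=0$. Therefore all components of $v$ are $0$ or $1$. Together with $v\le2u$ this gives $v\le u$. But $v$ is a non-zero lattice vector, a contradiction. □

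Subtracting elements of $H(\Lambda)$ from $2u$ for as long as the result stays non-negative, we obtain the following.

**Corollary 2.4** *If $u$ is free, then $2u=v+u'$ for a short sum $v$ and a free vector $u'$.*

**Lemma 2.5** *For every positive integer $L$ we have $|\mathcal F_L|\le(N+1)^{\log D}\,|\mathcal F_{2L}|$.*

**Proof.** Let $u\in\mathcal F_L$, and write $2Lu=v+u'$ as in Corollary 2.4. Put $u_1=\lfloor u'/(2L)\rfloor$. Then $2Lu_1\le u'$, so $u_1\in\mathcal F_{2L}$. Moreover $u=u_1+\lceil v/(2L)\rceil$, so the pair $(v,u_1)$ determines $u$. □

Since $\mathcal F_L=\{0\}$ for $L\ge D$, we already have
$$|\mathcal F|\le(N+1)^{\lceil\log D\rceil\log D}.\tag{1}$$

## 3 Improving the Bound

The proof of (1) doubles $\lceil\log D\rceil$ times. We now show that one may stop much earlier. Once $L$ is quadratic in the size of the support, a small correction turns a vector of $\mathcal F_L$ into a single short sum.

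**Lemma 3.1** *Let $u\in\mathcal F_L$ have $k$ non-zero components, where $L\ge3k^2$. Then there is a vector $y\in\mathbb Z^n_+$ with $\prod_i(y^{(i)}+1)\le D$ such that $u+y$ is a short sum.*

**Proof.** For $u=0$ take $y=0$. Otherwise let $S=\operatorname{supp}(u)$. We work in $\mathbb R^S$ and write $\mathbf 1$ for its all-ones vector, so that $\mathbf 1\le u$. Let $H_S$ consist of the elements of $H(\Lambda)$ supported in $S$, and consider the linear program
$$\min\{w^\intercal u:\ w^\intercal h\ge1\text{ for all }h\in H_S\}.$$
It is feasible, and all feasible vectors are strictly positive. Hence it has an optimal vertex $w$. Call $h\in H_S$ *tight* if $w^\intercal h=1$. Since $w$ is a vertex, the tight vectors span $\mathbb R^S$.

By duality and Carathéodory's theorem, $u=\sum\lambda_hh$ is a non-negative combination of at most $k$ tight vectors. As $Lu$ is free, every $\lambda_h$ is less than $1/L$. Consequently
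$$w^\intercal u=\sum\lambda_h<k/L .\tag{2}$$

Let $W$ be the real span of $\Lambda\cap\{0,\pm1\}^S$, and let $\rho$ be its codimension in $\mathbb R^S$. Some $\rho$ unit vectors span a complement of $W$. Their $2^\rho$ partial sums are pairwise incongruent modulo $\Lambda$, so $\rho\le\log D$.

Choose a basis $c_1,\dots,c_{k-\rho}$ of $W$ from $\Lambda\cap\{0,\pm1\}^S$, and extend it to a basis of $\mathbb R^S$ by tight vectors $h_1,\dots,h_\rho$. Express $u+k\mathbf 1$ in this basis and round all coefficients up. This yields a lattice vector
$$x=u+k\mathbf 1+\sum\alpha_ic_i+\sum\gamma_jh_j,\qquad 0\le\alpha_i,\gamma_j<1 .$$
We have $-k\mathbf 1\le\sum\alpha_ic_i\le k\mathbf 1$. Thus $x\ge u$ and, by (2),
$$w^\intercal x\le(2k+1)\,w^\intercal u+\rho<\rho+1 .$$

Among all $y\in\mathbb Z^S_+$ with $u+y\in\Lambda$, choose one that minimizes $w^\intercal y$, breaking ties lexicographically. Then $w^\intercal(u+y)<\rho+1$. Every element of $H_S$ has weight at least $1$, so $u+y$ is a sum of at most $\rho$ of them.

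The bound on $y$ follows by Gomory's argument [9]. Suppose two different integer vectors $p,p'$ between $0$ and $y$ were congruent modulo $\Lambda$. Then both vectors $y\pm(p-p')$ would be admissible, and one of them would have been preferred to $y$. Hence $\prod_i(y^{(i)}+1)\le D$. □

**Theorem 3.2** *Let $\Lambda$ have finite index $D\ge2$, and let $k$ be the largest size of the support of a free vector. Then*
$$|\mathcal F|\le(N+1)^{(2\log k+8)\log D}.$$
*In particular $\mathcal F$, $\mathcal G(\Lambda)$ and, for every order of the variables, all sets $H_j^+\cup H_j^-$ have at most $(N+1)^{O(\log D\,\log\log(N+D))}$ elements.*

**Proof.** Put $t=\lceil\log(3k^2)\rceil\le2\log k+3$. Lemma 2.5 gives
$$|\mathcal F|\le(N+1)^{t\log D}\,|\mathcal F_{2^t}|.$$
By Lemma 3.1, each element of $\mathcal F_{2^t}$ is determined by a short sum and a vector $y$ with $\prod_i(y^{(i)}+1)\le D$.

A positive integer $a$ has at most $2\log(a+1)$ binary digits. Thus $y$ can be written as a list of at most $2\log D$ pairs, each consisting of an index and a digit. There are at most $(2n+1)^{2\log D}\le(N+1)^{4\log D}$ such lists. Hence $|\mathcal F_{2^t}|\le(N+1)^{5\log D}$, which proves the first claim.

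Every non-negative integer vector below a free vector is free, so $2^k\le|\mathcal F|$. By (1) we get $k\le\lceil\log D\rceil^2\log(N+1)$. The second claim now follows from Lemma 2.2. □

On lattices of finite index, project-and-lift therefore runs in time quasi-polynomial in $N$ and $D$, whatever order is used.

## 4 Construction of Hard Instances

We first show that "quasi-polynomial" cannot be replaced by "polynomial".

**Theorem 4.1** *For all $m\ge4$ and $q\ge m^2$ there is a lattice of index $D=m^{m-1}$ with $q^m\le N\le q^{m+1}$ such that, for every order of the variables,*
$$|H_n^-|\ge N^{(m-3)/2}.$$

**Proof.** Let $\Lambda$ consist of the integer $m\times q$ matrices whose row sums are all congruent modulo $m$. Its index is $m^{m-1}$.

Consider a non-zero, non-negative matrix in $\Lambda$. If it has no zero row, it dominates a matrix all of whose rows are unit vectors. Otherwise its row sums are multiples of $m$, and it dominates a non-negative matrix with one non-zero row, of sum $m$. The matrices of these two kinds lie in $\Lambda$ and have the same entry sum, so they form $H(\Lambda)$. Hence
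$$q^m\le N=q^m+m\binom{q+m-1}{m}\le(m+1)q^m\le q^{m+1}.$$

Let the last variable be in position $(i,j)$. Take any matrix whose $i$th row is $-e_j$ and whose other rows are non-negative integer vectors of sum $m-1$. It lies in $K_n^-$. If it is a sum of two elements of $K_n^-$, then one summand vanishes in row $i$. The row sums of this summand are multiples of $m$ between $0$ and $m-1$, so it is zero. All these matrices therefore belong to $H_n^-$, and
$$|H_n^-|\ge\binom{q+m-2}{m-1}^{m-1}\ge(q/m)^{(m-1)^2}\ge q^{(m-1)^2/2}\ge N^{(m-3)/2}.\qquad\square$$

The exponent is $\Theta(\log D/\log\log D)$. Taking $q=m^2$ and using Theorem 3.2, we can summarize the case of finite index as follows. Among lattices with $N,D\le T$, the largest intermediate set has worst-case size
$$2^{(\log T)^{2+o(1)}},$$
both for the worst and for the best order.

For lattices of lower rank, nothing like Theorem 3.2 holds.

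**Theorem 4.2** *For every odd $n\ge9$ there is a matrix $A\in\mathbb Z^{3\times n}$ with pairwise distinct columns and entries of absolute value $O(n^5)$ such that $\Lambda=\ker_{\mathbb Z}(A)$ has $N=O(n^9)$, while $|H_{n-1}^+|\ge2^{(n-7)/2}$ for every order of the variables.*

**Proof.** Write $n=2a+5$ and $b=a+1$. Consider the linear forms
$$\begin{aligned}
x_1&=abt-a\xi-b\eta, & x_3&=b^2t-b\xi+a\eta, & x_5&=bt+\eta,\\
x_2&=abt+a\xi-b\eta, & x_4&=b^2t+b\xi+a\eta .
\end{aligned}$$
For $t=1$ the inequalities $x_1,\dots,x_5\ge0$ describe the pentagon $P$ in the $(\xi,\eta)$-plane with vertices $(0,a)$, $(\pm b,0)$ and $(\pm1,-b)$. Put
$$Q=a(a+b),\qquad p_i=1+iQ,\qquad t=\sum_{i=1}^{2a}p_iy_i .$$
Let $A$ be the matrix of the following equations in $x_1,\dots,x_5,y_1,\dots,y_{2a}$:
$$x_1+x_2+2bx_5=2b(a+b)t,\qquad x_3+x_4-2ax_5=2bt,\qquad b(x_2-x_1)=a(x_4-x_3).$$
Its columns are distinct and non-zero, and its entries are $O(a^5)$.

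The five forms parametrize the real solutions bijectively by $(\xi,\eta,y)$. If $x$ and $y$ are integral, then so are $\eta$, $a\xi$ and $b\xi$, and hence $\xi$. Thus $\Lambda$ is parametrized by $(\xi,\eta,y)\in\mathbb Z^{2+2a}$. Its non-negative part is given by $y\ge0$ and $(\xi,\eta)\in tP$.

A lattice polygon has a triangulation into lattice triangles of area $1/2$. So every lattice point of $tP$ is a sum of $t$ lattice points of $P$. Grouping these summands shows that $y$ is a unit vector for every element of $H(\Lambda)$. Therefore
$$N\le\sum_{i=1}^{2a}|p_iP\cap\mathbb Z^2|=O(a^9).$$

Now fix an order. As $A$ has no zero column, $K_{n-1}^+$ is isomorphic to the monoid $M$ of vectors in $\Lambda$ that are non-negative except possibly in the last variable. If a sign-restricted variable vanishes on an element of $M$, it vanishes on all its summands. It therefore suffices to set some of these variables to zero and to find $2^{a-1}$ irreducible elements in the resulting submonoid.

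*Suppose the last variable is one of the $x_i$.* Set to zero the two forms belonging to the neighbouring edges of $P$. This means $(\xi,\eta)=tz$ for the following point $z$, whose least common denominator is $\kappa$.

| last variable | set to zero | $z$ | $\kappa$ |
|---|---|---|---|
| $x_5$ | $x_3,x_4$ | $(0,\,-b^2/a)$ | $a$ |
| $x_3$ | $x_1,x_5$ | $(b(a+b)/a,\,-b)$ | $a$ |
| $x_1$ | $x_2,x_3$ | $(b(a^2+b^2),\,2ab^2)/(a+b)$ | $a+b$ |

The cases $x_4$ and $x_2$ follow by the symmetry $\xi\mapsto-\xi$. In each case the two remaining sign-restricted forms are positive at $(\xi,\eta)=z$, $t=1$. Hence the submonoid is isomorphic to $\{y\in\mathbb Z_+^{2a}:\kappa\mid t\}$. Since $p_i\equiv1 \bmod\kappa$, the condition reads $\kappa\mid\sum y_i$. Every $y$ with $\sum y_i=\kappa$ is irreducible, and there are at least $\binom{2a}{a}\ge2^a$ of these.

*Suppose the last variable is $y_j$.* Set $x_1=\dots=x_5=0$, which is equivalent to $\xi=\eta=t=0$. The submonoid consists of the non-negative integer vectors $(y_i)_{i\ne j}$ with $p_j\mid\sum_{i\ne j}p_iy_i$. As $p_i\equiv(i-j)Q \bmod p_j$ and $\gcd(Q,p_j)=1$, this condition is equivalent to $p_j\mid\sum_{i\neq j}(i-j)y_i$.

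Keep the indices $j+1,\dots,j+a$ if $j\le a$, and the indices $j-1,\dots,j-a$ otherwise. Set the other $y_i$ with $i\ne j$ to zero. What remains is
$$\{w\in\mathbb Z_+^a:\ p_j\mid w^{(1)}+2w^{(2)}+\dots+aw^{(a)}\}.$$
Every $w$ for which the sum equals $p_j$ is irreducible. Since $p_j>a^2$, each choice of $w^{(2)},\dots,w^{(a)}\in\{0,1\}$ extends to such a vector. This gives $2^{a-1}$ elements. □

Note that the cone of $K_{n-1}^+$ has only $O(n^4)$ extreme rays, since these come from circuits of $A$. Unlike the blow-up in [2], this one is purely arithmetic.

## 5 Computation of Minimal Generators inside the Cone

Let $\Lambda$ again have arbitrary rank $s$, and put $d=n-s$. In this section $D$ may be any known integral upper bound for the minors in Definition 1.1. Fix integers $k\ge r\ge1$ with
$$\binom kr>D\,(2r+1)^d.\tag{3}$$
Let $\mathcal M$ be the set of non-zero vectors in $\Lambda\cap\{0,\pm1\}^n$ that have equally many entries $1$ and $-1$, at most $r$ of each, and whose first non-zero entry is $1$. Let $\prec$ order $\mathbb Z_+^n$ by $1$-norm first and lexicographically second.

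**Lemma 5.1** *Every set of $k$ indices contains the support of an element of $\mathcal M$.*

**Proof.** Choose $s$ coordinates on which a basis of $\Lambda$ has a minor of largest absolute value, and split vectors accordingly as $(x,x')\in\mathbb Z^s\times\mathbb Z^d$. Then $\Lambda=\{(x,\Gamma x):x\in K\}$, where $K\subseteq\mathbb Z^s$ has index at most $D$. By Cramer's rule the entries of $\Gamma$ lie in $[-1,1]$.

To a $0$-$1$ vector $(x,x')$ with $r$ ones assign the pair $(x+K,\ x'-\Gamma x)$. The second entry lies in $[-r,r]^d$. Its class modulo $\mathbb Z^d$ is determined by the first entry, because $\Gamma K\subseteq\mathbb Z^d$. So at most $D(2r+1)^d$ pairs occur.

By (3), two different such vectors supported in the given set receive the same pair. Up to sign, their difference is in $\mathcal M$. □

**Lemma 5.2** *Let $h\in H(\Lambda)$.*

1. *If $|\operatorname{supp}(h)|<k$, then $\|h\|_\infty\le kD$.*
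2. *Otherwise $h=h_1+\dots+h_q+c$, where $1\le q\le r$, $c\in\mathcal M$, and the $h_l\in H(\Lambda)$ satisfy $h_l\prec h$.*

**Proof.** The first part is the usual determinant bound. By Cramer's rule, every extreme ray of $\operatorname{span}(\Lambda)\cap\mathbb R^n_+$ contains a non-zero vector of $\Lambda$ with entries at most $D$. By Carathéodory's theorem, $h$ is a non-negative combination of at most $|\operatorname{supp}(h)|$ such vectors. Since $h$ is minimal, no coefficient exceeds $1$.

For the second part, choose $c\in\mathcal M$ with $\operatorname{supp}(c)\subseteq\operatorname{supp}(h)$. Then $h-c$ is non-negative and has the same norm as $h$. Write $h-c=h_1+\dots+h_q$ with $h_l\in H(\Lambda)$. We have $h_l\preceq h-c\prec h$.

In particular $h_l\ne h$. By minimality of $h$ there is an index $i$ with $h_l^{(i)}>h^{(i)}$. This forces $c^{(i)}=-1$ and $h_l^{(i)}=(h-c)^{(i)}$, so all other summands vanish at $i$. Different summands therefore use different entries $-1$ of $c$, and $q\le r$. □

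This leads to a completion procedure with
$$\text{S-vectors}(z,G):=\{z+g_2+\dots+g_q+c:\ 1\le q\le r,\ g_l\in G,\ c\in\mathcal M\}\cap\mathbb Z_+^n .$$
As in [10, Section 3], we treat candidates by increasing norm, so that a reducibility test suffices.

**Algorithm 5.3** *(Completion inside the Cone)*

Input: a basis of $\Lambda$ and integers $D,k,r$ satisfying (3)

Output: $H(\Lambda)$

$G:=\emptyset$
$C:=\{z\in\Lambda\cap\mathbb Z^n_+:\ 0<|\operatorname{supp}(z)|<k,\ \|z\|_\infty\le kD\}$
**while** $C\ne\emptyset$ **do**
  $z:=$ the $\prec$-smallest element of $C$
  $C:=C\setminus\{z\}$
  **if** no $g\in G$ satisfies $g\le z$ **then**
    $G:=G\cup\{z\}$
    $C:=C\cup\text{S-vectors}(z,G)$
**return** $G$

**Theorem 5.4** *Algorithm 5.3 returns $H(\Lambda)$ after examining at most*
$$(nkD+1)^k+(n+1)^{2r}(N+1)^r$$
*vectors. The time per vector is polynomial in $N$, $k$ and the input length.*

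**Proof.** We show by induction that $G\subseteq H(\Lambda)$ at every test of the loop condition.

Assume this holds, and suppose that $G\ne H(\Lambda)$. Let $h$ be the $\prec$-smallest element of $H(\Lambda)\setminus G$. By Lemma 5.2, $h$ was put into $C$, either initially or when the last of $h_1,\dots,h_q$ entered $G$. Had it been selected, it would have passed the test and entered $G$. So $h$ is still in $C$. Hence the loop continues, and the selected vector satisfies $z\preceq h$.

If $z$ is reducible, then some $g\in H(\Lambda)$ satisfies $g\le z$ and $g\prec z\preceq h$. This $g$ lies in $G$, so $z$ is rejected. In the remaining case $G=H(\Lambda)$, every candidate is rejected. This completes the induction and shows that the algorithm cannot stop before $G=H(\Lambda)$.

The initial set $C$ is found among at most $(nkD+1)^k$ vectors, and $\mathcal M$ among at most $(n+1)^{2r}$. Each of the $N$ insertions into $G$ produces at most $(N+1)^{r-1}|\mathcal M|$ candidates. This proves termination and the count.

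By the first part of the proof of Lemma 5.2, elements of $H(\Lambda)$ have entries at most $nD$. So all vectors have polynomial encoding length. Testing membership in $\Lambda$, testing reducibility and maintaining $C$ as a search tree then take polynomial time per vector. □

Since $\binom{2r}{r}\ge2^r$, one can always take $k=2r$ with $r=O(1+\log D+d\log(d+1))$.

## 6 Applications

### 6.1 Systems with Few Equations

**Problem.** Let $d$ be fixed. Given $A\in\mathbb Z^{d\times n}$ with entries of absolute value at most $\Delta$, where $\Delta\ge2$, list the $N$ minimal non-zero solutions of $Az=0$, $z\in\mathbb Z^n_+$.

**Solution.** We may assume that $A$ has rank $d<n$. Up to sign, the maximal minors of a basis of $\ker_{\mathbb Z}(A)$ are those of $A$ divided by their greatest common divisor. So we may use $D=d!\,\Delta^d$. With $k=2r=O(\log\Delta)$, Theorem 5.4 gives the running time
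$$(n+\Delta+N)^{O(\log\Delta)}.$$
Alternatively, fix $\varepsilon>0$ and take $r=\lceil d/\varepsilon\rceil$. As $\binom kr\ge(k/r)^r$, condition (3) holds for some $k=O(\Delta^\varepsilon)$. The running time is then $(n\Delta)^{O(\Delta^\varepsilon)}+(n+N)^{O(1)}$, which is polynomial in the output.

For comparison, exhaustive search with the norm bound $(2d\Delta+1)^d$ of [7] takes time $n^{O(\Delta^d)}$. On the matrices of Theorem 4.2, Algorithm 5.3 needs time $n^{O(\log n)}$, whereas project-and-lift stores $2^{\Omega(n)}$ vectors in every order.

### 6.2 Degree Bounds for Graver Bases

**Problem.** Let $\Lambda$ have finite index $D\ge2$, and let $\beta$ be the largest $1$-norm in $H(\Lambda)$. Bound the norms in the other orthants.

**Solution.** Apply Corollary 2.4 to a free vector $u$ of largest norm. It gives $2\|u\|_1\le\beta\log D+\|u\|_1$. Hence
$$\|u\|_1\le\beta\log D\qquad\text{for all }u\in\mathcal F.\tag{4}$$
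By the proof of Lemma 2.2, every Graver element has norm at most $2\beta\log D$.

### 6.3 Coinvariants and Zero-Sum Sequences

**Problem.** Let a non-trivial finite abelian group $B$ act diagonally and faithfully on $\mathbb C^n$. Suppose that the invariant ring is minimally generated by $N$ monomials, of largest degree $\beta$. Bound the top degree and the dimension of the coinvariant algebra.

**Solution.** The exponents of the invariant Laurent monomials form a lattice of index $|B|$. Its free vectors index a monomial basis of the coinvariant algebra. By (4) and Theorem 3.2,
$$\text{top degree}\le\beta\log|B|,\qquad \text{dimension}\le(N+1)^{O(\log|B|\,\log\log(N+|B|))}.$$
The top degree was known to lie between $\beta-1$ and $|B|-1$, and it can be much larger than $\beta$ [5, 11]. The first inequality limits this gap to a logarithmic factor. In additive terms, if all minimal zero-sum sequences over a subset of $B$ have length at most $\beta$, then all zero-sum free sequences over it have length at most $\beta\log|B|$.

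Both bounds are nearly attained by the lattice of $m\times q$ matrices with even row sums. It has $D=2^m$, $\beta=2$ and $N=m\binom{q+1}2$. Its free vectors have largest norm $m=\frac12\beta\log D$. For $q\to\infty$ their number is $(q+1)^m=N^{(1/2-o(1))\log D}$.

Algorithm 5.3 has not been implemented, and we make no claim about its practical speed. We also leave open whether a fixed number of equations can be handled in time polynomial in $n$, $\Delta$ and $N$.
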